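\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oy}{\overline{y}}

\begin{document}
\begin{frontmatter}

\title{Global Exact Controllability to the Trajectories of the Korteweg--de Vries--Burgers Equation: Uniform Time, and Small Time under a Geometric Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Korteweg--de Vries--Burgers equation on a bounded interval, with homogeneous Dirichlet and periodic Neumann boundary conditions and an internal control. The diffusion coefficient $\nu(t)$ is measurable, bounded and bounded away from zero. Cerpa, Montoya and Zhang proved that this system is locally exactly controllable to the trajectories. We remove the smallness assumption in two situations. For an arbitrary open control region, every state in $L^2$ can be driven onto every trajectory in a time which depends only on the length of the interval and on the bounds of $\nu$. This can be done in any positive time if the control region contains neighborhoods of both endpoints and its largest gap is shorter than $3/(2\operatorname{ess\,inf}\nu)$. In both situations the norm of the control is bounded independently of the initial state and of the trajectory.
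\end{abstract}

\begin{keyword}
Korteweg--de Vries--Burgers equation, global controllability, Carleman estimates, return method.
\end{keyword}
\end{frontmatter}

\section{\normalsize Introduction}

The Korteweg--de Vries (KdV) equation describes long waves in shallow water through a balance between convection and dispersion. Its local exact controllability was established by Russell and Zhang \cite{RZ} on the circle and by Rosier \cite{R97} on intervals of noncritical length. Local results based on Carleman estimates were obtained in \cite{R04,GG} for boundary controls and in \cite{CPR} for internal controls. For large data, Laurent, Rosier and Zhang \cite{LRZ} proved exact controllability on the circle in a time which depends on the size of the data. Chapouly \cite{ChK} obtained a global result in small time with the help of an additional force, constant in space, acting on the whole interval.

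For the viscous Burgers equation the global problem is well understood, thanks to the maximum principle. Coron \cite{Cop} proved null controllability in a time independent of the initial state, and Shirikyan \cite{Sh} proved exact controllability to the trajectories in such a time by a localized force. Global null controllability in small time fails, both for a distributed control \cite{FG} and when the two endpoints are controlled \cite{GI}. It is restored by an additional force which is constant in space \cite{ChB,Ma}.

The Korteweg--de Vries--Burgers (KdVB) equation contains both dispersion and diffusion, and it has no maximum principle. Let $\omega\subset(0,L)$ be a nonempty open set and $Q=(0,L)\times(0,T)$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t+y_{xxx}-\nu(t)y_{xx}+yy_x=v1_\omega&\mbox{in }Q,\\
y(0,t)=y(L,t)=0,\quad y_x(0,t)=y_x(L,t)&\mbox{on }(0,T),\\
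y(\cdot,0)=y_0&\mbox{in }(0,L),
\end{array}\right.
\end{equation}
where $v\in L^2(\omega\times(0,T))$ is the control. Throughout the paper $\nu$ is measurable and
$$0<\nu_0\le\nu(t)\le\nu_1<\infty .$$
We write $\|\cdot\|$ for the $L^2$ norm in space. A \emph{trajectory} is a solution $\oy$ of \eqref{sys} with $v=0$ and an initial state $\oy_0\in L^2(0,L)$. The problem is to find $v$ such that
\begin{equation}\label{goal}
y(\cdot,T)=\oy(\cdot,T).
\end{equation}

Cerpa, Montoya and Zhang \cite[Theorem 1.2]{CMZ} solved this problem when $\|y_0-\oy_0\|\le\delta$, for some $\delta>0$ depending on $T$, $\omega$ and $\oy$. Other results for the KdVB equation concern local controllability on the circle \cite{ZH}, unbounded domains \cite{Ga}, and Carleman estimates with applications to mixing \cite{Gao}. We know of no exact controllability result for \eqref{sys} in which the time is independent of the size of the data. The purpose of this paper is to prove such results.

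The argument has three parts.
\begin{enumerate}
\item[i)] We first show that the radius in the local theorem of \cite{CMZ} can be chosen uniformly with respect to bounded sets of trajectories and to all control regions.

\begin{teo}\label{th.local}
For all $T,R>0$ there is $\delta=\delta(T,R,L,\nu_0,\nu_1)>0$ with the following property. If $\|\oy_0\|\le R$ and $\|y_0-\oy_0\|\le\delta$, then for every nonempty open set $\omega\subset(0,L)$ there is $v\in L^2(\omega\times(0,T))$ such that \eqref{goal} holds.
\end{teo}

\item[ii)] We replace the maximum principle by a bound which does not involve the initial state. We need it also on a circle $\T$, where $\langle y\rangle$ denotes the mean value of $y$, which is conserved.

\begin{teo}\label{th.bound}
There is $C=C(L,\nu_0,\nu_1)$ such that every solution of \eqref{sys} with $v=0$ and $y_0\in L^2(0,L)$ satisfies $\|y(t)\|\le C(1+t^{-2})$ for $t>0$. For the uncontrolled equation on a circle of length $L$, the same bound holds for $y-\langle y\rangle$.
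\end{teo}

\item[iii)] We then prove the main result. Let $d(\omega)$ be the supremum of the lengths of the intervals contained in $(0,L)\setminus\omega$, with $d(\omega)=0$ if this set is empty.

\begin{teo}\label{th.main}
There is $T_*=T_*(L,\nu_0,\nu_1)$ with the following property. Let $T>0$, let $\omega\subset(0,L)$ be nonempty and open, and assume one of the following conditions:
\begin{enumerate}
\item[\rm(A)] $T\ge T_*$;
\item[\rm(B)] $\omega\supset(0,\eps_0)\cup(L-\eps_0,L)$ for some $\eps_0>0$, and $d(\omega)\cdot\operatorname{ess\,inf}_{(0,T)}\nu<3/2$.
\end{enumerate}
Then there is $C=C(T,L,\omega,\nu)$ such that, for all $y_0,\oy_0\in L^2(0,L)$, one can find a control with $\|v\|_{L^2(\omega\times(0,T))}\le C$ for which the solution of \eqref{sys} satisfies \eqref{goal}.
\end{teo}
\end{enumerate}

Condition (B) allows control regions of arbitrarily small measure. For instance, if $\nu$ is constant and $\nu L<3/2$, two arbitrarily thin layers at the endpoints suffice, for every $T>0$. In view of \cite{GI}, this is an effect of the dispersion. We do not know whether the conclusion holds for every $T>0$ and every $\omega$, and we do not claim that the constant $3/2$ is optimal.

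Under (B), the old state is swept out of each gap of $\omega$ by a large solution of the inviscid Burgers equation. This is the return method \cite{Cbook}, used as in \cite{ChK,ChB,Ma}. In those papers the large flow is afterwards removed by the force acting everywhere, which is not available here. Instead we send a packet of frequency $K$ across the gap. It travels to the left with speed $3K^2$ and is damped at the rate $\nu K^2$, so its attenuation per unit length does not depend on $K$. Its interaction with itself leaves behind a negative multiple of $e^{2\nu x/3}$, and we arrange for the large flow to have exactly the opposite profile. The use of quadratic interactions to create new directions goes back to Agrachev and Sarychev \cite{AS}. High-frequency packets were recently combined with the return method by Niu and Xiang \cite{NX} for the Schr\"odinger equation, where they produce a phase.

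Section \ref{s.wp} contains the well-posedness results and the proof of Theorem \ref{th.bound}. Section \ref{s.carl} is devoted to a Carleman inequality, which is applied to the linearized system in Section \ref{s.lin}. Theorems \ref{th.local} and \ref{th.main} are proved in Sections \ref{s.loc} and \ref{s.glob}.

\section{\normalsize Well--posedness}\label{s.wp}

\subsection{\normalsize Existence, stability and compactness}

Let $\Omega$ be the interval $(0,L)$ or a circle $\T$. Let $A=-\partial_x^3$, with domain
$$D(A)=\{u\in H^3(0,L):u(0)=u(L)=0,\ u_x(0)=u_x(L)\}\qquad\mbox{or}\qquad D(A)=H^3(\T).$$
Integration by parts shows that $A$ is skew-adjoint, and its resolvent is compact. Set $\Lambda=(1+|A|)^{1/3}$, and let $H_s$, $s\in\mathbb R$, be the Hilbert scale with norms $|u|_s=\|\Lambda^su\|$. By interpolation, $H_s\subset H^s(\Omega)$ for $0\le s\le3$. On the circle $H_1=H^1(\T)$. On the interval $H_1=H^1_0(0,L)$, and hence $H_{-1}=H^{-1}(0,L)$. Indeed, $H^3_0\subset D(A)$ and $[L^2,H^3_0]_{1/3}=H^1_0$ by \cite[Chapter 1, Theorem 11.6]{LM}, while $D(A)\subset H_0^1$ is dense in $H_1$. We denote by $\Pi_n$ the spectral projector of $|A|$ on $[0,n]$.

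On a given compact time interval we write $L^pX$ for the space of $X$-valued $L^p$ functions, and $Y=C^0L^2\cap L^2H_1$. We shall use the following fact:
\begin{equation}\label{energy}
z\in L^2H_1,\quad z_t-Az=g\in L^2H_{-1}\qquad\Longrightarrow\qquad z\in Y,\quad \frac{d}{dt}\|z\|^2=2\langle g,z\rangle .
\end{equation}
To see this, note that the identity holds for $\Pi_nz$ and for $(\Pi_n-\Pi_k)z$. Integrating the latter from a time at which $z\in L^2(\Omega)$ shows that $\Pi_nz$ is a Cauchy sequence in $C^0L^2$.

All the forward problems in this paper have the form
\begin{equation}\label{gen}
z_t+z_{xxx}-\nu(t)z_{xx}+\Bigl(qz+\frac\gamma2z^2\Bigr)_x=f,\qquad z(0)=z_0,\qquad\gamma\in\{0,1\}.
\end{equation}
A solution is a function $z\in L^\infty L^2\cap L^2H_1$ which satisfies the equation against test functions in $D(A)$, that is, with $z_{xxx}$ understood as $-Az$. This encodes the boundary conditions. A \emph{free solution} is a solution with $\gamma=1$ and $q=f=0$.

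\begin{proposition}\label{p.wp}
Let $z_0\in L^2(\Omega)$, $q\in L^2L^\infty$ and $f\in L^2H_{-1}$, on a time interval of length at most $T$. Then \eqref{gen} has a unique solution. It belongs to $Y$, depends continuously on $(z_0,f)$, and satisfies
\begin{equation}\label{est}
\|z\|_Y\le C\exp\bigl(C\|q\|^2_{L^2L^\infty}\bigr)\bigl(\|z_0\|+\|f\|_{L^2H_{-1}}\bigr),\qquad C=C(\Omega,\nu_0,T).
\end{equation}
The estimate remains true with $\|f\|_{L^1L^2}$ in place of $\|f\|_{L^2H_{-1}}$.
\end{proposition}

\begin{proof}
For any solution, $qz$ and $z^2$ belong to $L^2L^2$. Hence \eqref{energy} applies and gives
\begin{equation}\label{enid}
\frac12\frac d{dt}\|z\|^2+\nu\|z_x\|^2=\int qzz_x\,dx+\langle f,z\rangle .
\end{equation}
Both estimates follow by Gronwall's lemma. If $z$ and $\tilde z$ are two solutions, then $z-\tilde z$ solves \eqref{gen} with the coefficient $q+\gamma\tilde z$ and the difference of the data. This gives uniqueness and continuity. The Galerkin approximations associated with $\Pi_n$ also satisfy \eqref{est}, and their time derivatives are bounded in $L^2H_{-2}$. By the Aubin--Lions lemma a subsequence converges in $L^2L^2$, and its limit is a solution.
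\end{proof}

On $(0,L)$, let $\mathcal F_{t,t'}g$ be the value at time $t$ of the free solution equal to $g$ at time $t'$.

\begin{lema}\label{l.weak}
Let $t'\le t_n<t''$ with $t_n\to t'$, and let $g_n\rightharpoonup g$ weakly in $L^2(0,L)$. Then $\mathcal F_{t'',t_n}g_n\to\mathcal F_{t'',t'}g$ strongly in $L^2(0,L)$.
\end{lema}

\begin{proof}
Let $y_n(t)=\mathcal F_{t,t_n}g_n$ on $[t_n,t'']$ and $y_n=g_n$ on $[t',t_n]$. Then $y_n$ is bounded in $L^\infty L^2$ and in $L^2(t_n,t'';H_1)$, and $\partial_ty_n$ is bounded in $L^\infty H_{-3}$. By Ascoli's theorem, a subsequence converges in $C([t',t''];H_{-3})$. By interpolation it converges in $L^2(t'+\eps,t'';L^2)$ for each $\eps>0$. The limit is therefore the free solution with datum $g$. Along a further subsequence there is strong convergence at some time in $(t',t'')$, hence at $t''$ by Proposition \ref{p.wp}. The limit does not depend on the subsequence, so the whole sequence converges.
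\end{proof}

The next lemma will give a small gain of regularity without any smoothness of $\nu$. Its proof is a form of the stability argument of \v Sne\u\i berg \cite{Sn}.

\begin{lema}\label{l.coer}
Let $\Omega=(0,L)$. There are $\eta\in(0,1/8]$ and $c>0$, depending only on $L$, such that $\int u_x(\Lambda^{2\eta}u)_x\,dx\ge c|u|^2_{1+\eta}$ for all $n$ and all real $u$ in the range of $\Pi_n$.
\end{lema}

\begin{proof}
For real $w$ in that range, set $F(\zeta)=\int(\Lambda^{-\zeta}w)_x(\Lambda^\zeta w)_x\,dx$. This function is entire and bounded on the strip $|\operatorname{Re}\zeta|\le1$. On each edge of the strip, an integration by parts and the embedding $H_2\subset H^2$ give $|F(\zeta)|\le C|w|_1^2$. By the three lines theorem and Cauchy's estimate, $|F(\eta)-F(0)|\le C\eta|w|_1^2$ for $0<\eta\le1/8$. Since $F(0)=\|w_x\|^2$ is equivalent to $|w|_1^2$, we get $F(\eta)\ge c|w|_1^2$ for small $\eta$. It remains to take $w=\Lambda^\eta u$.
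\end{proof}

\subsection{\normalsize A bound independent of the initial state}

On the interval we use a multiplier of the type introduced in \cite{NST} for the Kuramoto--Sivashinsky equation. On the circle we use an interaction identity, as in \cite{GJO}, together with the commutator estimate of \cite{CET}.

\begin{proof}[Proof of Theorem \ref{th.bound}]
On the circle we may assume that $\langle y\rangle=0$, by passing to $y(x+\langle y\rangle t,t)-\langle y\rangle$. By \eqref{enid}, $\|y(t)\|$ is nonincreasing. Let $R$ be large, and let $J$ be a time interval, of length $\tau$, on which $R/2\le\|y\|\le R$. Then
\begin{equation}\label{diss}
\int_J\|y_x\|^2dt\le\frac{R^2}{2\nu_0}.
\end{equation}
We claim that $\tau\le CR^{-1/2}$. Summing over dyadic values of $R$, we see that $\|y\|$ then stays above a large level $R$ for a time at most $CR^{-1/2}$, which is the theorem. To prove the claim, fix $\varrho\in C_c^\infty(0,1)$ with $\varrho\ge0$ and $\int\varrho=1$, and set $\varrho_h=h^{-1}\varrho(\cdot/h)$.

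\smallskip\noindent\textit{Case 1. The interval.} For $h<L$, the function $\psi(x)=x-L\int_0^x\varrho_h$ belongs to $D(A)$. Therefore
$$\frac d{dt}\int y\psi\,dx=\frac12\|y\|^2-\frac L2\int\varrho_hy^2dx-\int y_x(\psi''+\nu\psi')\,dx .$$
We have $|\psi|\le L$, $y^2\le h\|y_x\|^2$ on $(0,h)$, and $\|\psi''+\nu\psi'\|\le Ch^{-3/2}$. Integrating over $J$ and using \eqref{diss}, we obtain
$$\tau R^2\le C\bigl(R+hR^2+h^{-3/2}\tau^{1/2}R\bigr).$$
Thus $\tau\le C(R^{-1}+h+h^{-3}R^{-2})$, and we choose $h=R^{-1/2}$.

\smallskip\noindent\textit{Case 2. The circle.} Set $u=\varrho_h*y$ and
$$r=\varrho_h*y^2-u^2=\frac12\iint\varrho_h(\xi)\varrho_h(\xi')\bigl(y(\cdot-\xi)-y(\cdot-\xi')\bigr)^2d\xi\,d\xi' .$$
Then $\|r\|_{L^1}\le h^2\|y_x\|^2$ and $\|y-u\|\le h\|y_x\|$. The primitive $W$ of $u$ with mean zero satisfies
$$W_t=-\tfrac12u^2-u_{xx}+\nu u_x-\tfrac12r+\tfrac12\langle y^2\rangle .$$
Using this equation and its derivative in $x$, we find
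$$\frac d{dt}\int\frac{Wu^2}2\,dx=\frac1{12}\int u^4dx+\frac14\langle y^2\rangle\|u\|^2-\int\Bigl(\frac32u+\nu W\Bigr)u_x^2\,dx+\frac12\int r\Bigl(\frac{u^2}2+Wu_x\Bigr)dx .$$
On $J$ we have $|W|\le CR$, $|u|\le Ch^{-1/2}R$, $|u_x|\le Ch^{-3/2}R$ and $\|u_x\|\le\|y_x\|$. The last two integrals are thus bounded by $C(h^{-1/2}R+h^{1/2}R^2)\|y_x\|^2$. With $h=1/R$, \eqref{diss} yields $\int_J\int u^4\,dx\,dt\le CR^{7/2}$. Hence
$$\frac{\tau R^2}4\le2\int_J\bigl(\|u\|^2+\|y-u\|^2\bigr)dt\le C\tau^{1/2}R^{7/4}+C,$$
and again $\tau\le CR^{-1/2}$.
\end{proof}

\section{\normalsize Carleman inequality}\label{s.carl}

We split the conjugated operator as in \cite{CMZ}; see also \cite{R04,GG,CPR}. The boundary condition is different here, because the inequality will be applied to a primitive of the adjoint state. For $0<\tau\le1$ and $s\ge1$, set
$$\sigma(t)=s\Bigl(\frac1t+\frac1{\tau-t}\Bigr),\qquad\rho(x,t)=-\frac{\sigma(t)}2\bigl((2+L)^2-(1+x)^2\bigr).$$
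On $(0,L)\times(0,\tau)$ we have $\sigma\ge s$, $|\sigma'|\le\sigma^2$ and $\rho\le-\sigma$, and $\rho$ is increasing in $x$.

\begin{proposition}\label{p.carl}
There are $s_0$ and $C$, depending only on $L$, with the following property. Let $\Phi\in L^2(0,\tau;H^2(0,L))$ vanish for $x$ in a fixed neighborhood of $L$, and assume that $\Phi_x(0,t)=0$ and $\Phi_t+\Phi_{xxx}\in L^2L^2$. Then, for $s\ge s_0$,
\begin{equation}\label{carl}
\iint e^{2\rho}\bigl(\sigma^5\Phi^2+\sigma^3\Phi_x^2+\sigma\Phi_{xx}^2\bigr)dx\,dt\le C\iint e^{2\rho}|\Phi_t+\Phi_{xxx}|^2dx\,dt .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1. Conjugation.} Since $e^\rho$ vanishes to infinite order at $t=0$ and $t=\tau$, we may truncate $\Phi$ in time and then mollify it in time. Thus we can assume that $\Phi\in C_c^\infty((0,\tau);H^3(0,L))$. Set $w=e^\rho\Phi$ and $p=\rho_x=(1+x)\sigma$. Then
\begin{equation}\label{split}
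e^\rho(\Phi_t+\Phi_{xxx})=\mathcal L_1w+\mathcal L_2w+(3p\sigma-\rho_t)w,
\end{equation}
where
$$\mathcal L_1w=w_t+w_{xxx}+3p^2w_x,\qquad\mathcal L_2w=-3(pw_x)_x-p^3w .$$

\noindent\textit{Step 2. The cross terms.} Below, single integrals are taken in time at $x=0$. Integration by parts gives
\begin{align*}
\iint w_t\,\mathcal L_2w&=\frac32\iint p_t(p^2w^2-w_x^2)+\int3\sigma w_xw_t,\\
-3\iint w_{xxx}(pw_x)_x&=\frac92\iint\sigma w_{xx}^2+\int\Bigl(\frac32\sigma w_{xx}^2+3\sigma w_xw_{xx}\Bigr),\\
-\iint p^3ww_{xxx}&=\iint\Bigl(3\sigma^3w^2-\frac92\sigma p^2w_x^2\Bigr)+\int\sigma^3\Bigl(ww_{xx}-\frac12w_x^2-3ww_x+3w^2\Bigr),\\
3\iint p^2w_x\,\mathcal L_2w&=\iint\Bigl(\frac92\sigma p^2w_x^2+\frac{15}2\sigma p^4w^2\Bigr)+\int\Bigl(\frac92\sigma^3w_x^2+\frac32\sigma^5w^2\Bigr).
\end{align*}
At $x=0$ we have $w_x=\sigma w$. The boundary terms therefore add up to
$$\int\Bigl[\frac32\sigma w_{xx}^2+(\sigma^3+3\sigma^2)ww_{xx}+\Bigl(\frac{11}2\sigma^5-3\sigma^4+3\sigma^3-3\sigma\sigma'\Bigr)w^2\Bigr],$$
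which is nonnegative for large $s$. The terms containing $\sigma p^2w_x^2$ cancel. By \eqref{split},
$$\iint(\sigma^5w^2+\sigma w_{xx}^2)\le C\iint e^{2\rho}|\Phi_t+\Phi_{xxx}|^2+C\iint(\sigma^4w^2+\sigma^2w_x^2).$$

\noindent\textit{Step 3. Conclusion.} Using the boundary condition once more, we get
$$\iint\sigma^3w_x^2=-\iint\sigma^3ww_{xx}-\int\sigma^4w^2\le\frac12\iint(\sigma^5w^2+\sigma w_{xx}^2).$$
Hence the last integral in Step 2 is absorbed for large $s$. Returning to $\Phi=e^{-\rho}w$ gives \eqref{carl}.
\end{proof}

\section{\normalsize Controllability of the linearized system}\label{s.lin}

Let $\Omega=(0,L)$, $0<\tau\le1$, and assume that
\begin{equation}\label{qR}
\|q\|_{L^\infty L^2}+\|q\|_{L^2L^\infty}\le R .
\end{equation}
In this section constants depend only on $R,L,\omega,\nu_0,\nu_1$. We set $m=1/\eta$, with $\eta$ as in Lemma \ref{l.coer}. The adjoint of \eqref{gen} with $\gamma=0$ is
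\begin{equation}\label{adj}
\varphi_t+\varphi_{xxx}+\nu(t)\varphi_{xx}+q\varphi_x=0,\qquad\varphi(\tau)=\varphi_\tau\in L^2(0,L),
\end{equation}
with the boundary conditions of \eqref{sys}.

\begin{lema}\label{l.obs}
System \eqref{adj} has a unique solution in $Y$. For every $\eps>0$ it satisfies
\begin{equation}\label{obs}
\|\varphi(0)\|\le e^{C/\tau}\eps^{-m}\|\varphi\|_{L^2(\omega\times(0,\tau))}+\eps\|\varphi_\tau\| .
\end{equation}
\end{lema}

\begin{proof}
\textit{Step 1. Energy estimates.} For $\varphi\in Y$ we have $q\varphi_x\in L^2L^1\subset L^2H_{-1}$ and $|\int q\varphi_x\varphi\,dx|\le R\|\varphi_x\|^{3/2}\|\varphi\|^{1/2}$. As in Proposition \ref{p.wp}, we obtain existence, uniqueness and
\begin{equation}\label{adjen}
\|\varphi\|_Y\le C\|\varphi_\tau\|,\qquad\|\varphi(0)\|\le C\|\varphi(t)\|\quad(0\le t\le\tau).
\end{equation}
Now test the Galerkin equations with $\Lambda^{2\eta}\varphi$. Since $H_{3/4}\subset L^\infty$ and $\eta\le1/8$, Lemma \ref{l.coer} gives
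$$-\frac12\frac d{dt}|\varphi|_\eta^2+c\nu_0|\varphi|^2_{1+\eta}\le R\|\varphi_x\|\,\|\Lambda^{2\eta}\varphi\|_{L^\infty}\le C|\varphi|_1^2 .$$
We multiply by $\tau-t$, integrate, and pass to the limit. This yields
\begin{equation}\label{gain}
\int_0^{\tau/2}\|\varphi\|^2_{H^{1+\eta}(0,L)}dt\le\frac C\tau\|\varphi_\tau\|^2 .
\end{equation}

\noindent\textit{Step 2. Observation in $H^1$.} Fix $\omega_0=(x_-,x_+)\Subset\omega$ and $\kappa\in C_c^\infty(\omega_0)$ with $\kappa\ge0$ and $\int\kappa=1$. Let
$$\mathcal Jg(x)=\int\kappa(\xi)\int_\xi^xg(x')\,dx'\,d\xi$$
be the primitive of $g$ which is orthogonal to $\kappa$. The function $\Phi=\mathcal J\varphi$ lies in $L^2H^2$, and $\Phi_x(0,t)=0$. Moreover,
\begin{equation}\label{prim}
\Phi_t+\Phi_{xxx}=-\nu\varphi_x-\mathcal J(q\varphi_x)+\int(\kappa''-\nu\kappa')\varphi\,dx,
\end{equation}
because both sides have the same derivative in $x$ and the same integral against $\kappa$.

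We use the weights of Section \ref{s.carl} on the time interval $(0,\tau/2)$. Since $\rho$ is negative and increasing in $x$, the Cauchy--Schwarz inequality gives, for $0<x<x_+$,
$$e^{2\rho(x,t)}|\mathcal J(q\varphi_x)(x,t)|^2\le R^2\Bigl(\int_0^{x_-}e^{2\rho}\varphi_x^2\,dx'+\|\varphi\|^2_{H^1(\omega_0)}\Bigr).$$
Let $\chi$ be smooth, equal to $1$ near $[0,x_-]$ and to $0$ near $[x_+,L]$. The $L^2$ norm of $[\partial_x^3,\chi]\Phi$ is at most $C\|\varphi\|_{H^1(\omega_0)}$. Applying \eqref{carl} to $\chi\Phi$ and using \eqref{prim}, we get
$$\int_0^{\tau/2}\!\!\int_0^{x_-}e^{2\rho}(\sigma^3\varphi^2+\sigma\varphi_x^2)\le C\int_0^{\tau/2}\!\!\int_0^{x_-}e^{2\rho}\varphi_x^2+C\int_0^{\tau/2}\|\varphi\|^2_{H^1(\omega_0)}.$$
We fix $s$, independently of $\tau$, so that the first term on the right is absorbed. For $\tau/8<t<3\tau/8$ we have $e^{2\rho}\ge e^{-C/\tau}$.

This argument uses neither the sign of $\nu$ nor the Neumann condition. It therefore applies also to $\varphi(L-x,\tau/2-t)$, and gives the corresponding bound on $(x_+,L)$. Together with \eqref{adjen}, we obtain
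$$\|\varphi(0)\|^2\le\frac C\tau\int_{\tau/8}^{3\tau/8}\|\varphi\|^2dt\le e^{C/\tau}\int_0^{\tau/2}\|\varphi\|^2_{H^1(\omega_0)}dt .$$

\noindent\textit{Step 3. Interpolation.} We interpolate $H^1(\omega_0)$ between $L^2(\omega_0)$ and $H^{1+\eta}(\omega_0)$. With $\theta=\eta/(1+\eta)$, H\"older's inequality and \eqref{gain} give
$$\|\varphi(0)\|\le e^{C/\tau}\|\varphi\|^\theta_{L^2(\omega\times(0,\tau))}\|\varphi_\tau\|^{1-\theta}.$$
Since $m\theta=1-\theta$, Young's inequality yields \eqref{obs}.
\end{proof}

\begin{proposition}\label{p.lin}
For all $z_0\in L^2(0,L)$ and $\eps>0$ there is $v$ such that the solution of \eqref{gen} with $\gamma=0$ and $f=v1_\omega$ satisfies
$$\|z(\tau)\|\le\eps\|z_0\|,\qquad\|v\|_{L^2(\omega\times(0,\tau))}\le e^{C/\tau}\eps^{-m}\|z_0\| .$$
\end{proposition}

\begin{proof}
By \eqref{obs} and the Hahn--Banach theorem, there are $v$ with the stated bound and $g$ with $\|g\|\le\eps\|z_0\|$ such that
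$$\langle z_0,\varphi(0)\rangle=-\int_0^\tau\!\!\int_\omega v\varphi\,dx\,dt+\langle g,\varphi_\tau\rangle\qquad\mbox{for all }\varphi_\tau\in L^2(0,L).$$
The polarized form of \eqref{energy} gives $\frac d{dt}\langle z,\varphi\rangle=\int_\omega v\varphi\,dx$. Hence $z(\tau)=g$.
\end{proof}

\section{\normalsize Local exact controllability to trajectories}\label{s.loc}

The difference $z=y-\oy$ solves \eqref{gen} with $\gamma=1$, $q=\oy$ and $f=v1_\omega$. By \eqref{enid},
\begin{equation}\label{trajR}
\|\oy\|_{L^\infty L^2}+\|\oy\|_{L^2L^\infty}\le C(L,\nu_0)\|\oy_0\| .
\end{equation}
We first let the radius depend on $\omega$. The proof is a time iteration in the spirit of \cite{LR,LTT}; see \cite{Ma2} for a survey.

\begin{proposition}\label{p.loc}
For all $T,R>0$ there is $\delta_1=\delta_1(T,R,L,\omega,\nu_0,\nu_1)>0$ with the following property. If \eqref{qR} holds on $(0,T)$ and $\|z_0\|\le\delta_1$, there is $v$ with $\|v\|_{L^2(\omega\times(0,T))}\le1$ such that the solution of \eqref{gen} with $\gamma=1$ and $f=v1_\omega$ satisfies $z(T)=0$.
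\end{proposition}

\begin{proof}
We may assume that $T\le1$. Consider first an interval of length $\tau\le1$ and a datum of norm $d\in(0,1]$. Set $\alpha=1/(2m+1)$, and let $(z^\flat,v)$ be given by Proposition \ref{p.lin} with $\eps=d^\alpha$. Since $2(1-m\alpha)=1+\alpha$, we have
$$\|z^\flat(\tau)\|\le d^{1+\alpha},\qquad\|v\|_{L^2}^2+\|z^\flat\|_Y^2\le e^{C/\tau}d^{1+\alpha}.$$
Let $z$ solve the nonlinear equation with the same datum and control. Then $z-z^\flat$ solves \eqref{gen} with $\gamma=1$, coefficient $q+z^\flat$, zero datum and source $-\frac12((z^\flat)^2)_x$. If $\|z^\flat\|_Y\le1$, then \eqref{est} gives $\|z-z^\flat\|_Y\le C\|z^\flat\|_Y^2$. Thus there is $C_1$ such that
\begin{equation}\label{step}
e^{C_1/\tau}d^{1+\alpha}\le1\qquad\Longrightarrow\qquad\|z(\tau)\|+\|v\|^2_{L^2}\le e^{C_1/\tau}d^{1+\alpha}.
\end{equation}
For $d=0$ we take $v=0$. The constant $C_1$ depends on $\nu$ and $q$ only through $\nu_0,\nu_1,R$, so it is not affected by translations in time.

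Divide $[0,T)$ into consecutive intervals of lengths $\tau_n=T/(n(n+1))$, $n\ge1$. Set $\beta=1+\alpha/2$, and choose $N$ so large that
$$\frac{C_1}{\tau_n}\le\frac\alpha2N\beta^n\quad\mbox{for all }n\ge1,\qquad\sum_{n\ge1}e^{-N\beta^n}\le1 .$$
Let $\delta_1=e^{-N\beta}$. Suppose that $\|z\|\le e^{-N\beta^n}$ at the beginning of the $n$th interval. By \eqref{step}, both $\|z\|$ at its end and $\|v\|^2_{L^2}$ on it are at most $e^{-N\beta^{n+1}}$. By induction we obtain a control of norm at most $1$ on $(0,T)$. The corresponding solution is continuous on $[0,T]$ with values in $L^2(0,L)$, so $z(T)=0$.
\end{proof}

We shall construct controlled solutions by gluing. Let $\Gamma$ be the closure of $(0,L)\setminus\omega$.

\begin{lema}\label{l.glue}
Let $q\in L^2L^\infty$, and let $z\in Y$ satisfy $z_t-Az\in L^2H_{-1}$. Assume that $z$ solves the equation in \eqref{gen} with $f=0$, in the sense of distributions, for $x\in(0,L)$ in a fixed neighborhood of $\Gamma$. Then $z$ is a limit in $Y$ of solutions of \eqref{gen} with the same initial state and with $f=v_n1_\omega$, $v_n\in L^2L^2$.
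\end{lema}

\begin{proof}
The function $z$ solves \eqref{gen} for some $f\in L^2H^{-1}$ which vanishes near $\Gamma$. Hence $f=\zeta f$ for some $\zeta\in C^\infty([0,L])$ vanishing on $\Gamma$. Take $f_n\in L^2L^2$ converging to $f$ in $L^2H^{-1}$, set $v_n=\zeta f_n$, and apply Proposition \ref{p.wp}.
\end{proof}

The hypothesis on $z_t-Az$ is stable under cutoffs, in the following sense. Let $u\in Y$ satisfy $u_t-Au=g\in L^2H_{-1}$ on an interval or a circle $\Omega'$. Let $\chi\in C^\infty([0,L])$ be constant near each endpoint. Suppose that, after a translation and an extension by zero, $\chi\psi$ belongs to the domain of $A$ on $\Omega'$ for every $\psi\in D(A)$. Then
\begin{equation}\label{cut}
\frac d{dt}\int\chi u\psi\,dx-\int\chi u\psi'''dx=\langle g,\chi\psi\rangle+\int\bigl(\chi'''u\psi-3\chi'u_x\psi'\bigr)dx,
\end{equation}
so that $(\chi u)_t-A(\chi u)\in L^2H^{-1}(0,L)$.

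\begin{proof}[Proof of Theorem \ref{th.local}]
On $(0,3L)$, define $\tilde q$ and $\tilde z_0$ by placing copies of $\oy$ and $y_0-\oy_0$, respectively, on $(0,L)$ and on $(2L,3L)$, and zero in between. Apply Proposition \ref{p.loc} on $(0,3L)$, in time $T/2$, with the control region $(L,2L)$. By \eqref{trajR}, this is possible for a radius $\delta$ which depends only on $T,R,L,\nu_0,\nu_1$. We obtain a solution $\tilde z$ with $\tilde z(T/2)=0$.

Given $\omega$, take $\chi$ as in Step 2 of Lemma \ref{l.obs} and set
$$z(x,t)=\chi(x)\tilde z(x,t)+(1-\chi(x))\tilde z(x+2L,t),\qquad0<x<L .$$
Then $z(0)=y_0-\oy_0$ and $z(T/2)=0$. By \eqref{cut}, Lemma \ref{l.glue} applies with $q=\oy$ and $\gamma=1$. Hence a control supported in $\omega$ makes $\|y(T/2)-\oy(T/2)\|$ as small as we wish. Proposition \ref{p.loc} on $(0,L)\times(T/2,T)$ completes the proof.
\end{proof}

\section{\normalsize Global exact controllability to trajectories}\label{s.glob}

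\subsection{\normalsize Changing the state in a gap}

In the next proposition, the only action on the solution consists in changing it outside an interval $I$ at finitely many times.

\begin{proposition}\label{p.gap}
Let $0\le t_0<t_*<T$, where $t_*$ is a Lebesgue point of $\nu$ with value $\nu_*$. Let $I=(0,\ell)$ with $\nu_*\ell<3/2$. There is a circle $\T=\mathbb R/P\mathbb Z\supset I$, depending only on $\ell$ and $\nu_*$, with the following property. Let $g_0,g_1\in L^2(I)$. For all large $M$ and all large $K\in(2\pi/P)\mathbb N$ there is a function $y^{M,K}$ on $\T\times[t_0,t_K]$, where $t_K=t_*+\ell/K^2$, such that:
\begin{enumerate}
\item[\rm a)] $y^{M,K}$ is a free solution on each of three consecutive time intervals which cover $[t_0,t_K]$;
\item[\rm b)] its restriction to $I$ belongs to $C([t_0,t_K];L^2(I))$ and equals $g_0$ at time $t_0$;
\item[\rm c)] $\displaystyle\lim_{M\to\infty}\lim_{K\to\infty}y^{M,K}(t_K)=g_1$, where both limits are weak limits in $L^2(I)$.
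\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1. A solution of the inviscid Burgers equation.} Set $\mu=2\nu_*/3$. Since $\mu\ell<1$, we can choose $S$ with
$$\ell<Se^{\mu\ell}<1/\mu .$$
The function $x-Se^{\mu x}$ is then negative on $[0,\ell]$ and has a positive derivative there. Set $P=S+6\ell$. There is a smooth function $X$ on $\mathbb R$ with $X'>0$, $X(x+P)=X(x)+P$, and
$$X(x)=x-Se^{\mu x}\ \mbox{ on }[0,\ell],\qquad X(x)=x-2\ell\ \mbox{ on }[2\ell,3\ell].$$
Indeed, the prescribed values satisfy $X(\ell)<0=X(2\ell)$ and $X(3\ell)=\ell<6\ell=X(P)$. For $0\le s\le S$, the map $X_s(x)=(1-s/S)X(x)+(s/S)x$ is a diffeomorphism of $\T$. The formula
$$U(X_s(x),s)=\frac{x-X(x)}S=\partial_sX_s(x)$$
defines a smooth solution of $U_s+UU_x=0$ on $\T\times[0,S]$. Since $X(I)\subset(-S,0)$, we have
\begin{equation}\label{U}
U(\cdot,0)=\frac{2\ell}S\ \mbox{ on }I,\qquad U(x,S)=e^{\mu x}\ \mbox{ on }I,\qquad X(I)\cap I=\emptyset\ \mbox{ in }\T .
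\end{equation}

\noindent\textit{Step 2. Reaching a large constant.} Set $t'_M=t_*-S/M$. Extend $g_0$ to $\T$ by a constant, chosen so that the mean value is $2\ell M/S$. Let $y$ be the free solution on $[t_0,t'_M]$ with this datum. For large $M$ we have $t'_M-t_0\ge(t_*-t_0)/2$. By Theorem \ref{th.bound} and \eqref{U},
\begin{equation}\label{const}
\|y(t'_M)-MU(\cdot,0)\|_{L^2(I)}\le C,
\end{equation}
where $C$ does not depend on $M$.

\smallskip\noindent\textit{Step 3. Transporting the target into $I$.} Set
$$G(x)=\int_0^S(\nu_*U_{xx}-U_{xxx})(X_s(x),s)\,X_s'(x)\,ds ,$$
where the prime denotes the derivative in $x$. Let $h\in L^2(\T)$ vanish outside $X(I)$ and satisfy $(h\circ X)X'=g_1-G$ on $I$. At time $t'_M$ we replace $y$ on $\T\setminus I$ by $MU(\cdot,0)+h$, and we let it evolve freely until $t_*$. With $s=M(t-t'_M)$, the function $z=y-MU(x,s)$ solves \eqref{gen} with
$$\gamma=1,\qquad q=MU,\qquad f=M(\nu U_{xx}-U_{xxx}).$$
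Since $\int Uzz_x=-\frac12\int U_xz^2$, identity \eqref{enid} gives $\frac d{dt}\|z\|^2\le CM(\|z\|^2+1)$. The time interval has length $S/M$, so \eqref{const} implies $\|z(t)\|\le C$, uniformly in $M$.

Let $\psi\in C_c^\infty(I)$, and define $\Psi$ by $\Psi(X_s(x),s)=\psi(x)$. Then $\Psi_s+U\Psi_x=0$, and therefore
$$\frac d{dt}\int z\Psi\,dx=M\int(\nu U_{xx}-U_{xxx})\Psi\,dx+\int\Bigl(z\Psi_{xxx}+\nu z\Psi_{xx}+\frac12z^2\Psi_x\Bigr)dx .$$
The last integral is bounded, so its contribution over $[t'_M,t_*]$ is $O(1/M)$. Since $t_*$ is a Lebesgue point, $\nu(t'_M+s/M)\to\nu_*$ in $L^1(0,S)$. Finally, $\Psi(\cdot,0)$ is supported in $X(I)$, where $z(t'_M)=h$. Changing variables, we find
$$\int z(t_*)\psi\,dx\longrightarrow\int_I\bigl((h\circ X)X'+G\bigr)\psi\,dx=\int_Ig_1\psi\,dx .$$
Let $y_M\in L^2(\T)$ be the state reached at time $t_*$. We have shown that
\begin{equation}\label{limM}
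y_M-Me^{\mu x}\rightharpoonup g_1\quad\mbox{in }L^2(I)\quad\mbox{as }M\to\infty .
\end{equation}

\noindent\textit{Step 4. A damped wave packet.} From now on $M$ is fixed, and constants may depend on $M$ but not on $K$. Choose a real function $a_0\in C_c^\infty(\ell,2\ell)$ such that
\begin{equation}\label{a0}
\int_\ell^{2\ell}a_0(\xi)^2e^{-\mu\xi}d\xi=\frac{12M}\mu,
\end{equation}
and regard it as a function on $\T$. For $t_*\le t\le t_K$, set $\vartheta=Kx+K^3t$ and
$$a(x,t)=a_0\bigl(x+3K^2(t-t_*)\bigr)\exp\Bigl(-K^2\int_{t_*}^t\nu\Bigr),\qquad w=Ka\cos\vartheta+\frac{a^2}{12}\cos2\vartheta .$$
The function $a$ and its derivatives in $x$ are bounded, and $a_t-3K^2a_x+\nu K^2a=0$. With $\mathcal P=\partial_t+\partial_x^3-\nu\partial_x^2$, we have, uniformly in $(x,t)$,
\begin{align*}
\mathcal P(Ka\cos\vartheta)&=K(a_t-3K^2a_x+\nu K^2a)\cos\vartheta+O(K^2)=O(K^2),\\
\mathcal P\Bigl(\frac{a^2}{12}\cos2\vartheta\Bigr)&=\frac12K^3a^2\sin2\vartheta+O(K^2),\\
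ww_x&=-\frac12K^3a^2\sin2\vartheta+O(K^2).
\end{align*}
Thus $\mathcal Pw+ww_x=O(K^2)$. Since $t_K-t_*=\ell/K^2$, it follows that
$$\|\mathcal Pw+ww_x\|_{L^1L^2}+\|w\|_{L^2L^\infty}\le C .$$
The packet is supported in $(\ell,2\ell)$ at time $t_*$ and in $(-2\ell,-\ell)$ at time $t_K$. At both times it vanishes on $I$.

Let $y$ be the free solution on $[t_*,t_K]$ with datum $y_M+w(t_*)$. This completes the definition of $y^{M,K}$, and a) and b) hold. The difference $y-w$ solves \eqref{gen} with $\gamma=1$, $q=w$, source $-(\mathcal Pw+ww_x)$ and datum $y_M$. By Proposition \ref{p.wp},
\begin{equation}\label{close}
\sup_{t_*\le t\le t_K}\|y-Ka\cos\vartheta\|\le C .
\end{equation}
In particular, $y(t_K)$ is bounded in $L^2(I)$.

\smallskip\noindent\textit{Step 5. The profile left by the packet.} Let $\psi\in C_c^\infty(I)$. By \eqref{close}, $y^2-K^2a^2\cos^2\vartheta$ is $O(K)$ in $L^1(\T)$. An integration by parts gives $\int a^2\psi'\cos2\vartheta\,dx=O(1/K)$. Hence
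$$\int(y(t_K)-y_M)\psi\,dx=\int_{t_*}^{t_K}\!\!\int\Bigl(y\psi'''+\nu y\psi''+\frac12y^2\psi'\Bigr)dx\,dt=\frac{K^2}4\int_{t_*}^{t_K}\!\!\int a^2\psi'\,dx\,dt+O\Bigl(\frac1K\Bigr).$$
Put $t=t_*+s/K^2$. Since $t_*$ is a Lebesgue point, $K^2\int_{t_*}^t\nu\to\nu_*s$, uniformly for $0\le s\le\ell$. For $x\in I$, the interval $(x,x+3\ell)$ contains $(\ell,2\ell)$ and meets no other periodic copy of it. By \eqref{a0}, uniformly on $I$,
$$K^2\int_{t_*}^{t_K}a^2dt\longrightarrow\int_0^\ell a_0(x+3s)^2e^{-2\nu_*s}ds=\frac{e^{\mu x}}3\int_\ell^{2\ell}a_0(\xi)^2e^{-\mu\xi}d\xi=\frac{4M}\mu e^{\mu x}.$$
Therefore $\int(y(t_K)-y_M)\psi\,dx\to-M\int e^{\mu x}\psi\,dx$. This means that $y(t_K)\rightharpoonup y_M-Me^{\mu x}$ in $L^2(I)$ as $K\to\infty$. Together with \eqref{limM}, it proves c).
\end{proof}

\subsection{\normalsize Proof of Theorem \ref{th.main}}

\noindent\textit{Step 1. Reduction to approximate controllability.} Let $0<t_0<t_1<T$, and let $\mathcal K$ be the closure of $\mathcal F_{t_0,0}(L^2(0,L))$. The map $\mathcal F_{t_0/2,0}$ has bounded range by Theorem \ref{th.bound}, so $\mathcal K$ is compact by Lemma \ref{l.weak}. We claim that it suffices to prove the following property for one choice of $t_0$ and $t_1$.
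\begin{enumerate}
\item[(P)] For all $g,\overline g\in\mathcal K$ and $\eps>0$ there is $v\in L^2(\omega\times(t_0,t_1))$ such that the controlled solution with $y(t_0)=g$ satisfies $\|y(t_1)-\mathcal F_{t_1,t_0}\overline g\|<\eps$.
\end{enumerate}
By \eqref{trajR}, all free solutions starting in $\mathcal K$ satisfy \eqref{qR} with the same $R$. Take for $\eps$ the radius $\delta_1$ given by Proposition \ref{p.loc} for this $R$ and the time $T-t_1$. For a fixed $v$, the inequality in (P) defines an open set of pairs $(g,\overline g)$. By compactness, finitely many controls suffice for all of $\mathcal K\times\mathcal K$.

Given $y_0$ and $\oy_0$, we use no control on $(0,t_0)$, one of these finitely many controls on $(t_0,t_1)$, and the control of Proposition \ref{p.loc} on $(t_1,T)$. This gives \eqref{goal}, with a bound on $v$ which is independent of the data.

\smallskip\noindent\textit{Step 2. Case (A).} Let $\delta$ be given by Theorem \ref{th.local} for $T=R=1$. By Theorem \ref{th.bound}, identity \eqref{enid} and Poincar\'e's inequality, every trajectory satisfies
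$$\|\oy(t)\|\le2Ce^{-\nu_0\pi^2(t-1)/L^2},\qquad t\ge1 .$$
Choose $T_*\ge3$ such that the right-hand side is at most $\min\{1,\delta/2\}$ for $t\ge T_*-2$. This time depends only on $L,\nu_0,\nu_1$. If $T\ge T_*$, then (P) holds with $t_0=T-2$ and $t_1=T-1$, by Theorem \ref{th.local}.

\smallskip\noindent\textit{Step 3. Case (B).} Choose a Lebesgue point $t_*\in(0,T)$ of $\nu$, with value $\nu_*$, and a number $\ell$ such that $d(\omega)<\ell<3/(2\nu_*)$. Fix $t_0\in(0,t_*)$ and $t_1\in(t_*,T)$. There are points $x_0<\dots<x_n$ in $\omega$ such that
$$(0,x_0]\cup[x_n,L)\subset\omega,\qquad x_j-x_{j-1}<\ell\quad(1\le j\le n).$$
To find them, divide $(0,L)$ into cells of length less than $\min\{\eps_0,(\ell-d(\omega))/2\}$, and pick a point of $\omega$ in each cell which meets $\omega$. For $1\le j\le n$, take $\chi_j\in C_c^\infty(x_{j-1},x_j)$ equal to $1$ near $\Gamma\cap[x_{j-1},x_j]$. The function $\chi_0=1-\sum_{j\ge1}\chi_j$ vanishes near $\Gamma$ and equals $1$ near both endpoints.

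Let $g,\overline g\in\mathcal K$ and $\oy(t)=\mathcal F_{t,t_0}\overline g$. Extend $g$ and $\oy(t_*)$ by zero outside $(0,L)$. Let $y_j^{M,K}$ be given by Proposition \ref{p.gap}, translated to the interval $(x_{j-1},x_{j-1}+\ell)$, with $g_0=g$ and $g_1=\oy(t_*)$. Take a smooth function $\lambda$ with $\lambda(t_0)=1$ and $\lambda(t)=0$ for $t\ge t_*$. On $[t_0,t_K]$, set
$$\hat y^{M,K}(t)=\chi_0\Bigl(\lambda(t)\mathcal F_{t,t_0}g+(1-\lambda(t))\oy(t)\Bigr)+\sum_{j=1}^n\chi_j\,y_j^{M,K}(t),$$
and continue this function as a free solution on $[t_K,t_1]$.

By a) and b), $\hat y^{M,K}$ belongs to $Y$, equals $g$ at time $t_0$, and solves the uncontrolled equation near $\Gamma$. By \eqref{cut} on each time subinterval, and by continuity in time, it satisfies the hypotheses of Lemma \ref{l.glue} with $q=0$ and $\gamma=1$. Hence $\hat y^{M,K}(t_1)$ lies in the closure of the set of states reachable from $g$ by controls in $L^2(\omega\times(t_0,t_1))$.

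By c), the iterated weak limit of $\hat y^{M,K}(t_K)$ in $L^2(0,L)$ is $\oy(t_*)$. We apply Lemma \ref{l.weak} first as $K\to\infty$ and then as $M\to\infty$, and obtain
$$\lim_{M\to\infty}\lim_{K\to\infty}\hat y^{M,K}(t_1)=\mathcal F_{t_1,t_*}\oy(t_*)=\oy(t_1)\qquad\mbox{strongly in }L^2(0,L).$$
This proves (P) and completes the proof of Theorem \ref{th.main}.\qed

\end{document}
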